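# A Counterexample and a Short Convergence Proof for Picard Iteration of Average Partial Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The average partial causal effect (APCE) of a continuous treatment is identified from an instrumental variable by an integral equation. The main theorem of Kawakami, Kuroki and Tian (2023) asserts that the Picard iteration for this equation converges strongly to the APCE. We show that the theorem is false as stated. In a model satisfying all of its assumptions, the error grows exponentially for every nonzero step size and every initial function other than the APCE. We then prove the intended conclusion, with one assumption fewer, for the same iteration applied to a covariance form of the equation. This change amounts to a randomized recoding of the instrument. The convergence argument consists of one inequality and one identity, and uses no compactness, spectral theory, or Picard's condition.

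## 1. Introduction

Instrumental variable (IV) methods recover the effect of a treatment $X$ on an outcome $Y$ when the two share unmeasured causes. They use a variable $Z$ that moves the treatment but has no other connection to the outcome. For a continuous treatment, such as time spent in school, a natural target is the average partial causal effect (APCE) $\mathbb E[\partial_xY_x]$.

Wong (2022) identified the APCE by an integral equation. Kawakami, Kuroki and Tian (2023), hereafter KKT, proposed to solve that equation by Picard iteration. Their Theorem 3.4 states that the iteration converges strongly to the APCE, and their consistency theorem rests on it. Their proof argues that the integral operator is compact, self-adjoint, and positive semi-definite, checks Picard's condition, and invokes a theorem of Diaz & Metcalf (1970).

Iterations of this kind go back to Landweber (1951) and Fridman (1956), and their convergence for self-adjoint positive semi-definite operators is classical (Bialy, 1959; Krasnosel'skii, 1960). Table 1 lists the tools behind the usual proofs. In the IV literature, the closest work to ours is that of Florens, Racine & Centorrino (2018), who estimate the derivative of an IV regression function by Landweber–Fridman iteration.

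Table 1: What the convergence arguments rely on.

| Proof | Tools |
|---|---|
| KKT, via Diaz & Metcalf (1970) | Compactness, eigenfunction expansion, Picard's condition |
| Spectral proof (e.g., Clason, 2020) | Compactness, singular value decomposition |
| Ergodic proof (see Baumeister & Leitão, 2020) | Asymptotic regularity, a convergence theorem for nonexpansive operators |
| Thao (2025) | A strong convergence theorem for the Krasnosel'skii–Mann iteration |
| This paper | Two expansions of an inner product, completeness of $L^2$ |

In this paper, we first show that **Theorem 3.4 of KKT is false, so it cannot be proved as stated** (Theorem 3.1). We then prove two replacements. The first changes the kernel and obtains the full conclusion with no added assumption on the model (Theorem 4.2). The second keeps the original kernel, assumes it self-adjoint and positive semi-definite, and determines exactly when the conclusion then holds (Theorem 4.3).

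Both replacements follow from one short lemma. We claim no novelty for that lemma or for the use of a Landweber iteration. The Cauchy-sequence device in its proof is the one von Neumann (1950, Theorem 13.7) used for alternating projections. Our contributions are the counterexamples, the recoding of the instrument, and a short self-contained route from the causal assumptions to convergence. No result of KKT is used.

## 2. Notation and Background

We write $\Omega_X=[l,r]$ for the support of $X$, $\Omega_Z$ for the support of $Z$, and $F(x|z)=\mathbb P(X\le x\mid Z=z)$. Both $X$ and $Z$ have densities. Integrals without limits are over $\Omega_X$.

**Functional Analysis.** Let $\mathcal H$ be the real space $L^2(\Omega_X)$, with $\langle a,b\rangle=\int a(x)b(x)\,dx$. As in KKT, strong convergence means convergence in the norm of $\mathcal H$. A bounded operator $\mathcal A$ is *positive* if $\langle\mathcal Aa,b\rangle=\langle a,\mathcal Ab\rangle$ and $\langle\mathcal Aa,a\rangle\ge0$ for all $a,b\in\mathcal H$.

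**Instrumental Variable (IV) Model.** The structural causal model (SCM) $\mathcal M_{IV}$ is

$$Y:=f_Y(X,H,u_Y),\qquad X:=f_X(Z,H,u_X),\qquad Z:=f_Z(u_Z),$$

where the confounder $H$ and the noises $u_X,u_Y,u_Z$ are independent. The potential outcomes are $Y_x=f_Y(x,H,u_Y)$ and $X_z=f_X(z,H,u_X)$. Given $Z=z$, the pair $(X,Y)$ has the law of $(X_z,Y_{X_z})$. We denote the APCE by $\theta(x)=\mathbb E[\partial_xY_x]$.

**Conditions for identifying APCE.** We keep the numbering of KKT.

**Assumption 1.**

1. *For each subject, $X_z$ is not constant in $z$.*
2. *$Y_x$ is a bounded differentiable function of $x$.*
3. *The densities of the variables $X_z$ are uniformly bounded.*
4. *The family of laws of $X$ given $Z$ is complete.*

**Assumption 2.** $f_Y(X,H,u_Y)=f_{Y_1}(X,u_Y)+f_{Y_2}(H,u_Y)$.

**Assumption 3.** *Both $\Omega_X$ and $\Omega_Z$ are bounded.*

Two items need a precise reading. In Wong's formulation, item 2 includes a uniform bound on $\partial_xY_x$. We need only the consequences $\mathbb E|Y_r|<\infty$, $\mathbb E\int|\partial_xY_x|\,dx<\infty$, and $\theta\in\mathcal H$. Item 4 has its usual meaning: if $\mathbb E[h(X)|Z]$ is almost surely constant, then so is $h(X)$. We need it only for continuous $h$. The counterexamples below have bounded derivatives and are complete for all integrable $h$.

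For $a\in\mathcal H$, define the bounded random variable

$$S_a=\int F(x|Z)\,a(x)\,dx .$$

The following is Wong's identification result, which we reprove. (All proofs are in Appendix A.)

**Proposition 2.1.** *Under SCM $\mathcal M_{IV}$ and Assumptions 1, 2, and 3:*

1. *$\mathbb E[Y|Z=z]=\mathbb E[Y_r]-\int F(x|z)\theta(x)\,dx$ for every $z\in\Omega_Z$.*
2. *If $a\in\mathcal H$ and $S_a$ is almost surely constant, then $a=0$.*

Fix $z_0\in\Omega_Z$. Subtracting two instances of part 1 gives Wong's equation

$$\mu(z)=\int k(x,z)\theta(x)\,dx,\tag{1}$$

where $\mu(z)=\mathbb E[Y|Z=z_0]-\mathbb E[Y|Z=z]$ and $k(x,z)=F(x|z)-F(x|z_0)$.

## 3. The Original Picard Iteration

In this section, we state the theorem of KKT and refute it.

**Picard Iteration Scheme.** KKT make one more assumption.

**Assumption 4.** $\Omega_X\subseteq\Omega_Z$.

Then $(\mathcal Ka)(z)=\int k(x,z)a(x)\,dx$, for $z\in\Omega_X$, defines an operator on $\mathcal H$, and (1) gives $\mu=\mathcal K\theta$. The scheme is

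$$\theta_{t+1}=\theta_t+\alpha(\mu-\mathcal K\theta_t).\tag{2}$$

**Claim** (KKT, Theorem 3.4). *Under SCM $\mathcal M_{IV}$ and Assumptions 1–4, if $0<\alpha<2/\|\mathcal K\|$, the iterates (2) converge strongly to $\theta$.*

**A counterexample.** On $[0,1]^2$, put $G(x,z)=\min(x,z)-xz$ and

$$F(x|z)=x+(x-z)\,G(x,z).\tag{3}$$

This is the distribution function of a mixture: triangular with mode $z$ with probability $z(1-z)$, and uniform otherwise. Let $Z$ and $H$ be independent and uniform on $(0,1)$, and set

$$X:=F^{-1}(H|Z),\qquad Y:=X^2+H.\tag{4}$$

Take $z_0=0$, the left endpoint, as KKT do in their algorithm.

**Theorem 3.1.** *The SCM (3)–(4) satisfies Assumptions 1–4, with $\Omega_X=\Omega_Z=[0,1]$. For every real $\alpha\ne0$ and every $\theta_0\ne\theta$ in $\mathcal H$, there is $\rho>1$ such that the iterates (2) satisfy*

$$\|\theta_t-\theta\|\ge\rho^{\,t}\,\|\theta_0-\theta\|\qquad\text{for all }t\ge0.$$

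*They also fail to converge to $\theta$ almost everywhere.*

The reason is that $k(x,z)=(x-z)G(x,z)$ is antisymmetric. Each update is therefore perpendicular to the current error and lengthens it. The faulty step in KKT is the proof of self-adjointness in their Lemma 3.2: exchanging the integrals in their equations (31)–(32) produces the adjoint of $\mathcal K$, not $\mathcal K$.

There is a second, independent obstacle. Scheme (2) ignores the values of the instrument outside $\Omega_X\cup\{z_0\}$, although completeness may depend on them.

**Proposition 3.2.** *There is an SCM satisfying Assumptions 1–4 in which the iterates (2), started at $\theta_0=0$, fail to converge to $\theta$ for every $z_0$ and every $\alpha$. For $z_0=0$, its operator $\mathcal K$ is positive and has rank one.*

Thus the Claim remains false even if the conclusion of KKT's Lemma 3.2 is assumed.

## 4. Covariance Approach

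In this section, we remove both obstacles by changing the way the unknown constant $\mathbb E[Y_r]$ is eliminated from Proposition 2.1.

### 4.1. Convergence to the APCE

Instead of subtracting the value at $z_0$, take the covariance with $F(w|Z)$. For $x,w\in\Omega_X$, define

$$c(x,w)=\operatorname{Cov}\big(F(x|Z),F(w|Z)\big),\qquad \nu(w)=-\operatorname{Cov}\big(Y,F(w|Z)\big).\tag{5}$$

Both functions are determined by the observed distribution. Let $(\mathcal Ca)(w)=\int c(x,w)a(x)\,dx$. The Picard iteration becomes

$$\theta_{t+1}=\theta_t+\alpha(\nu-\mathcal C\theta_t).\tag{6}$$

This is Landweber's iteration for the map $a\mapsto S_a-\mathbb E[S_a]$. The only analytic fact we need is the following.

**Lemma 4.1.** *Let $\mathcal A$ be a positive operator on $\mathcal H$, and let $\alpha>0$ satisfy $\alpha\|\mathcal A\|<2$. Then $T=I-\alpha\mathcal A$ has norm at most 1, and for every $e_0\in\mathcal H$ the sequence $T^te_0$ converges strongly to an element of $\ker\mathcal A$.*

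A covariance operator is positive, and completeness makes $\mathcal C$ injective. We obtain the corrected theorem.

**Theorem 4.2.** *Under SCM $\mathcal M_{IV}$ and Assumptions 1, 2, and 3, for every $\theta_0\in\mathcal H$ and every $0<\alpha<2/\|\mathcal C\|$, the iterates (6) converge strongly to the APCE.*

Assumption 4 is not required. Since $|c|\le1/4$, we have $\|\mathcal C\|\le(r-l)/4$. Hence every $0<\alpha<8/(r-l)$ is admissible, whatever the model.

The same lemma gives a valid statement about the original scheme.

**Theorem 4.3.** *Under SCM $\mathcal M_{IV}$ and Assumptions 1–4, suppose that $\mathcal K$ is positive, $\alpha>0$, and $\alpha\|\mathcal K\|<2$. Then the iterates (2) converge strongly for every $\theta_0\in\mathcal H$. The limit is the APCE for every $\theta_0$ if and only if $\mathcal K$ is injective. This is always the case when $\Omega_X=\Omega_Z$.*

### 4.2. Properties of the covariance scheme

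**Recoding the Instrument.** Scheme (6) is exactly the scheme of KKT, run with an instrument generated from $Z$. Draw $W$ uniformly from $[l,r]$ and $V$ uniformly from $[0,1]$, independently of each other and of the model. With $\bar F(w)=\mathbb P(X\le w)$, let

$$Z'=\begin{cases}W&\text{if }2V\le1+F(W|Z)-\bar F(W),\\ W+2(r-l)&\text{otherwise.}\end{cases}$$

Then $Z'$ is independent of $(H,u_X,u_Y)$, and its support is bounded and contains $\Omega_X$.

**Proposition 4.4.** *Under SCM $\mathcal M_{IV}$ and Assumptions 1, 2, and 3, form the functions $k$ and $\mu$ of (1) with $Z'$ in place of $Z$ and $z_0=l$, using continuous versions of the conditional expectations. On $\Omega_X$, these functions equal $c$ and $\nu$. Consequently, the conclusion of the Claim holds for $Z'$.*

**Consistency.** An integral operator with a bounded kernel has no bounded inverse on $\mathcal H$, so with estimated inputs we stop the iteration early. Given $N$ observations and a measurable estimator $\hat F$ with values in $[0,1]$, define $\hat c$ and $\hat\nu$ by using $\hat F$ and empirical covariances (with divisor $N$) in (5). Let $\hat{\mathcal C}$ be the operator with kernel $\hat c$, and let $\hat\theta_t$ be the resulting iterates from a fixed $\theta_0$. Put $\delta_N=\|\hat{\mathcal C}-\mathcal C\|+\|\hat\nu-\nu\|$.

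**Corollary 4.5.** *Under SCM $\mathcal M_{IV}$ and Assumptions 1, 2, and 3, fix $0<\alpha<8/(r-l)$. If $t_N\to\infty$ and $t_N\delta_N\to0$ in probability, then $\|\hat\theta_{t_N}-\theta\|\to0$ in probability.*

This is consistency in norm. We do not recover the pointwise consistency asserted in Theorem 3.5 of KKT, whose proof uses the pointwise convergence refuted by Theorem 3.1.

## 5. Conclusion

The assumptions that identify the APCE do not make the Picard iteration for Wong's equation converge, because they give its kernel no symmetry. After taking covariances, the operator is positive by construction and injective by completeness. Strong convergence to the APCE then has an elementary proof of a few lines, with no condition relating the domains of the treatment and the instrument.

# Appendix

## A. Proofs

The complete proof of Theorem 4.2 consists of A.1, A.4, and A.5.

### A.1. Proof of Proposition 2.1

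*Proof.* By the fundamental theorem of calculus,

$$Y_{X_z}=Y_r-\int\mathbb 1\{X_z\le x\}\,\partial_xY_x\,dx .$$

By Assumption 2, $\partial_xY_x$ depends only on $x$ and $u_Y$, so it is independent of $X_z$. Taking expectations and using Fubini's theorem gives part 1.

For part 2, let $h(x)=\int_x^ra(s)\,ds$. By Fubini's theorem, $\mathbb E[h(X)|Z]=S_a$. If this is almost surely constant, completeness makes the continuous function $h$ constant on $\Omega_X$. Hence $a=-h'=0$ almost everywhere. $\square$

The argument for part 2 is Wong's. His proof of part 1 uses Gaussian smoothing, and his preprint reports a more direct proof due to W. Su.

### A.2. Proof of Theorem 3.1

*Proof.* **The assumptions hold.** By (3), $F(x|z)$ equals $x+(x-z)x(1-z)$ for $x\le z$, and $x+(x-z)z(1-x)$ for $x\ge z$. Hence $F(0|z)=0$, $F(1|z)=1$, and

$$\partial_xF(x|z)=1-z(1-z)+2G(x,z).$$

Since $0\le G(x,z)\le z(1-z)\le1/4$, this derivative lies in $[3/4,5/4]$. So (4) is well defined, $X_z$ has distribution function $F(\cdot|z)$, and Assumption 1.3 holds.

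For each $H\in(0,1)$, we have $X_z=H$ exactly when $z\in\{0,H,1\}$. This gives Assumption 1.1. Assumptions 1.2, 2, 3, and 4 are immediate, and $\theta(x)=2x$.

For completeness, let $h$ be integrable and put $m=\int_0^1h(x)\,dx$. Then

$$\mathbb E[h(X)|Z=z]=(1-z+z^2)\,m+2(1-z)\int_0^zxh(x)\,dx+2z\int_z^1(1-x)h(x)\,dx .$$

This function of $z$ has the absolutely continuous derivative

$$(2z-1)m+2\int_z^1h(x)\,dx-2\int_0^1xh(x)\,dx .$$

Its second derivative is therefore $2m-2h(z)$ almost everywhere. If the conditional expectation is constant, then $h=m$ almost everywhere. This is Assumption 1.4.

**The error increases.** Since $F(x|0)=x$, we have $k(x,z)=(x-z)G(x,z)=-k(z,x)$. Thus $\mathcal K^*=-\mathcal K$, and $\langle\mathcal Ka,a\rangle=0$ for all $a$. With $T=I-\alpha\mathcal K$, it follows that

$$\|Ta\|^2=\|a\|^2+\alpha^2\|\mathcal Ka\|^2=\|T^*a\|^2.\tag{7}$$

If $\mathcal Ka=0$, then $S_a$ is almost surely constant, so $a=0$ by Proposition 2.1. The errors $e_t=\theta_t-\theta$ satisfy $e_{t+1}=Te_t$, because $\mu=\mathcal K\theta$. By (7), their norms strictly increase. This already refutes the Claim.

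**The growth is exponential.** Let $\rho_t=\|e_{t+1}\|/\|e_t\|>1$. By the Cauchy–Schwarz inequality and (7),

$$\|e_{t+1}\|^2=\langle e_t,T^*e_{t+1}\rangle\le\|e_t\|\,\|e_{t+2}\|.$$

So $\rho_t$ is nondecreasing, and the stated bound holds with $\rho=\rho_0$.

**Convergence almost everywhere fails.** Let $u_t=e_t/\|e_t\|$. By (7),

$$\alpha^2\|\mathcal Ku_t\|^2=\rho_t^2-1\ge\rho_0^2-1>0.\tag{8}$$

Suppose $e_t\to0$ almost everywhere. Since $\|e_t\|\ge\|e_0\|$, also $u_t\to0$ almost everywhere, and hence in measure. For every $\varepsilon>0$, the bound $|k|\le1$ and the Cauchy–Schwarz inequality give

$$\|\mathcal Ku_t\|\le\int_0^1|u_t(x)|\,dx\le\varepsilon+\big|\{x:|u_t(x)|>\varepsilon\}\big|^{1/2}.$$

Thus $\|\mathcal Ku_t\|\to0$, contradicting (8). $\square$

### A.3. Proof of Proposition 3.2

*Proof.* Use (4) with $Z$ uniform on $(0,2)$. For $z\in[1,2]$, let $F(\cdot|z)$ be the distribution function (3) with parameter $z-1$. For $z\in[0,1]$, let

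$$F(x|z)=x+x(1-x)\,z(1-z).$$

All the densities lie in $[3/4,5/4]$. Relevance and completeness follow from the values $z\in[1,2]$, as in A.2. The other assumptions are immediate.

For any $z_0$, the range of $\mathcal K$ lies in the span of the functions $1$ and $z(1-z)$ on $[0,1]$. Since $\mu=\mathcal K\theta$ and $\theta_0=0$, every iterate lies in this closed subspace. The APCE $\theta(x)=2x$ does not. Finally, for $z_0=0$ the kernel is $x(1-x)z(1-z)$, which defines a positive operator of rank one. $\square$

### A.4. Proof of Lemma 4.1

*Proof.* Put $\gamma=1-\alpha\|\mathcal A\|/2>0$. For $a\in\mathcal H$, let $d=a-Ta=\alpha\mathcal Aa$. Positivity at the midpoint $a-d/2$ gives

$$0\le2\alpha\big\langle\mathcal A(a-\tfrac d2),\,a-\tfrac d2\big\rangle=2\langle d,a\rangle-2\|d\|^2+\tfrac\alpha2\langle\mathcal Ad,d\rangle\le\|a\|^2-\|Ta\|^2-\gamma\|d\|^2 .$$

The last step uses $\|a\|^2-\|Ta\|^2=2\langle d,a\rangle-\|d\|^2$. Hence $\|Ta\|\le\|a\|$, with equality only if $Ta=a$.

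Let $e_t=T^te_0$. The norms $\|e_t\|$ decrease to a limit $L$. Since $T$ is self-adjoint, $\langle e_{2s},e_{2t}\rangle=\|e_{s+t}\|^2$. Therefore

$$\|e_{2s}-e_{2t}\|^2=\|e_{2s}\|^2+\|e_{2t}\|^2-2\|e_{s+t}\|^2\longrightarrow0\qquad(s,t\to\infty).$$

So $e_{2t}$ converges to some $e\in\mathcal H$, and $e_{2t+1}\to Te$. Both limits have norm $L$, which forces $Te=e$. Thus $e_t\to e$ and $\mathcal Ae=0$. $\square$

### A.5. Proof of Theorem 4.2

*Proof.* By Fubini's theorem, $\langle\mathcal Ca,b\rangle=\operatorname{Cov}(S_a,S_b)$, so $\mathcal C$ is positive. If $\mathcal Ca=0$, then $S_a$ has variance zero, so $a=0$ by part 2 of Proposition 2.1. By part 1,

$$\nu(w)=-\operatorname{Cov}\big(\mathbb E[Y|Z],F(w|Z)\big)=\operatorname{Cov}\big(S_\theta,F(w|Z)\big)=(\mathcal C\theta)(w).$$

Hence $\theta_t-\theta=(I-\alpha\mathcal C)^t(\theta_0-\theta)$. By Lemma 4.1, this converges strongly to an element of $\ker\mathcal C=\{0\}$. $\square$

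### A.6. Proof of Theorem 4.3

*Proof.* By (1), $\theta_t-\theta=(I-\alpha\mathcal K)^t(\theta_0-\theta)$. By Lemma 4.1, this converges strongly to an element of $\ker\mathcal K$, which is zero if $\mathcal K$ is injective. Conversely, if $0\ne a\in\ker\mathcal K$, then $\theta+a$ is a fixed point of (2) other than $\theta$.

Finally, suppose $\Omega_X=\Omega_Z$ and $\mathcal Ka=0$. Since $Z$ has a density, $S_a=\int F(x|z_0)a(x)\,dx$ almost surely. Then $a=0$ by Proposition 2.1. $\square$

### A.7. Proof of Proposition 4.4

*Proof.* The quantity $1+F(w|Z)-\bar F(w)$ lies in $[0,2]$ and has mean 1. For an integrable $g=g(X,Y)$ and a Borel set $B\subseteq[l,r]$, integrating out $V$ and $W$ gives

$$\mathbb E\big[g\,\mathbb 1\{Z'\in B\}\big]=\frac1{2(r-l)}\int_B\Big(\mathbb E[g]+\operatorname{Cov}\big(g,F(w|Z)\big)\Big)\,dw .$$

The case $g=1$ shows that $Z'$ has density $1/(2(r-l))$ on $[l,r]$. Hence, for $w\in[l,r]$,

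$$\mathbb E[g|Z'=w]=\mathbb E[g]+\operatorname{Cov}\big(g,F(w|Z)\big).$$

By Assumption 1.3, the right side is continuous in $w$. It equals $\mathbb E[g]$ at $w=l$, since $F(l|Z)=0$. Taking $g=\mathbb 1\{X\le x\}$ and conditioning on $Z$ inside the covariance gives $k=c$. Taking $g=Y$ gives $\mu=\nu$. The last assertion is now Theorem 4.2. $\square$

### A.8. Proof of Corollary 4.5

*Proof.* The kernel $\hat c$ is a covariance of $[0,1]$-valued variables under the empirical distribution. So $\hat{\mathcal C}$ is positive with norm at most $(r-l)/4$, and $\|I-\alpha\hat{\mathcal C}\|\le1$ by Lemma 4.1. The same lemma, applied to $\mathcal C$, gives $\|\theta_t\|\le M:=\|\theta\|+\|\theta_0-\theta\|$. Subtracting the two recursions,

$$\hat\theta_{t+1}-\theta_{t+1}=(I-\alpha\hat{\mathcal C})(\hat\theta_t-\theta_t)+\alpha(\hat\nu-\nu)-\alpha(\hat{\mathcal C}-\mathcal C)\theta_t .$$

By induction, $\|\hat\theta_t-\theta_t\|\le\alpha(1+M)\,t\,\delta_N$. Therefore

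$$\|\hat\theta_{t_N}-\theta\|\le\|\theta_{t_N}-\theta\|+\alpha(1+M)\,t_N\delta_N .$$

The first term tends to zero by Theorem 4.2, and the second tends to zero in probability by hypothesis. $\square$
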